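# Fano's Inequality as an Equality: An Area Law for Susceptibility to Membership Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Fano's inequality shows that a model with little information about its training set resists membership inference. We prove a converse that holds for every learning algorithm. Hide $n$ independent training records among $m$ decoys from the same distribution, and let $a_m$ be the expected number of errors that the best attacker avoids by seeing the model. Then the mutual information between the training set and the model equals $\sum_m a_m/m$, to within $1.16$ nats per record. Mutual information is therefore the area under the attack curve, plotted against the logarithm of the number of decoys. As a consequence, any learner that stores a constant fraction of its training bits exposes a constant fraction of its records, at a false positive rate exponentially small in the record length. For empirical risk minimizers, with no convexity assumption, we also show that information and exposure agree up to logarithmic terms on a single balanced pool.

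## 1 Introduction

A membership inference attack (MIA) uses a trained model to decide which records were in its training set. Jha et al. (2020) considered an attacker who holds a pool of candidates containing the training set and must label every candidate. They bounded the attacker's success by a form of Fano's inequality, proposed mutual information as a measure of susceptibility, and left open how tight the connection is.

Fano's inequality supports only half of that proposal. It does not say that high information leads to an attack, and a hash of the training set can carry many bits while saying almost nothing about any one record. The same difficulty arises in work on memorization. Brown et al. (2021) proved that accurate learning can require storing a constant fraction of the training bits, and Choi et al. (2023) asked how to turn such statements into bounds for attacks. Attias et al. (2024) pointed out the gap between information and identification, and closed it for particular convex problems.

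We establish the missing direction in the pool model. Our contributions are as follows.

- **An equality form of Fano's inequality.** The conditional entropy of the training set equals a harmonic sum of optimal error counts, to within one bit per record. This requires no assumption on the learner or on the law of the training set, and it yields the area law (Theorems 1 and 2).
- **Memorization implies membership inference.** We convert mutual information into a lower bound on attack success, with the best possible leading term (Theorem 3).
- **Tightness on a fixed pool.** Risk minimizers can hide information from the attacker only to an extent governed by their numerical precision (Theorem 4). A related bound holds at approximate stationary points (Theorem 5).

## 2 Result Summary

**Attacker model:** The training set $D$ is a random set of $n$ records. The observation $Y$ is anything released about it, such as weights, activations or a prediction function. Decoys $Z_1,Z_2,\dots$ are drawn independently from a distribution $\mu$, independently of the training process. The attacker receives $Y$ and the unordered pool
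$$\mathcal D_m=D\cup\{Z_1,\dots,Z_m\},$$
and labels each record as a member or a decoy. The attacker knows all distributions and has unlimited computation, but knows no labels.

To keep repeated values distinct, each record carries a uniform serial number in $[0,1]$, independent of all record values and of $Y$. All spaces are standard Borel and all logarithms are natural. In the *i.i.d. setting*, the training records are also independent draws from $\mu$.

**Susceptibility:** Let $\pi_m(z)=\Pr(z\in D\mid Y,\mathcal D_m)$. The least possible expected number of wrong labels is
$$\xi_m=\mathbb E\sum_{z\in\mathcal D_m}\min\{\pi_m(z),1-\pi_m(z)\}.$$
It is nondecreasing in $m$, since an attacker can pad a pool with fresh decoys. In the i.i.d. setting, the best attacker who ignores $Y$ makes $\min\{m,n\}$ errors. We define the *advantage* as
$$a_m=\min\{m,n\}-\xi_m\ge0 .$$
The corresponding information quantities are
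$$H_m=\mathbb H(D\mid Y,\mathcal D_m),\qquad I_m=\mathbb I(D;Y\mid\mathcal D_m).$$

**Area law:** For every learner,
$$\Big|H_m-\sum_{j=1}^m\frac{\xi_j}{j}\Big|\le n\log2 .$$
In the i.i.d. setting, $\mathbb I(D;Y)$ is within $1.16\,n$ of $\sum_{j\ge1}a_j/j$. The error terms do not depend on the size of the pool, the records or the model.

**Converse:** If i.i.d. records take at most $e^b$ values and $\delta=n/m\le 1$, some attack has false positive rate at most $\delta$ and true positive rate at least
$$\frac{\mathbb I(D;Y)/n-\log(1/\delta)-4}{b}.$$

## 3 From Fano's Inequality to an Area Law

### 3.1 Fano's Inequality

Let $p_\alpha$ be the probability that an attack makes more than $\alpha$ errors. In our notation, the inequality underlying the bound of Jha et al. is
$$H_m\le\log2+(1-p_\alpha)\log\sum_{i\le\alpha}\binom{n+m}{i}+p_\alpha(n+m)\log2 .$$
It compares the entropy with the errors on one pool. We obtain a two-sided relation by also counting the errors on all smaller pools.

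### 3.2 An Equality Form of Fano's Inequality

We use two properties of the decoys:

- **(P1)** Given $(D,Y,\mathcal D_j)$, the record $Z_j$ is uniform on $\mathcal D_j\setminus D$.
- **(P2)** Given $(Y,\mathcal D_{j-1})$, the record $Z_j$ is independent of $D$.

By (P1),
$$\Pr(Z_j=z\mid Y,\mathcal D_j)=\frac{1-\pi_j(z)}{j}\qquad(z\in\mathcal D_j).\tag{1}$$
For a function $g$ on $[0,1]$, write $S_j[g]=\mathbb E\sum_{z\in\mathcal D_j}g(\pi_j(z))$.

The first lemma expresses the entropy through one such function. The second lets us replace that function by the error count at a cost independent of $m$.

**Lemma 1.** *Let $f(u)=-(1-u)\log(1-u)$, with $f(1)=0$. Then $H_m=\sum_{j=1}^mS_j[f]/j$.*

*Proof.* By (P2), $H_{j-1}=\mathbb H(D\mid Y,\mathcal D_j,Z_j)$. Using (P1) and then (1),
$$H_j-H_{j-1}=\mathbb I(D;Z_j\mid Y,\mathcal D_j)=\mathbb H(Z_j\mid Y,\mathcal D_j)-\log j=\frac{S_j[f]}{j}.$$
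Sum over $j$, noting that $H_0=0$. ∎

**Lemma 2.** *Let $h$ be continuous and nondecreasing on $[0,1)$, with $h(0)=0$ and*
$$C_h:=\int_0^1\frac{h(u)}{u^2}\,du=\int_0^1\frac{1-u}{u}\,dh(u)<\infty .$$
*Interpret $(1-u)h(u)$ as $0$ at $u=1$. Then, for every $m$,*
$$\sum_{j=1}^m\frac{S_j[(1-u)h(u)]}{j}\le C_h\,n .$$

*Proof.* The two expressions for $C_h$ agree by Fubini's theorem. Define
$$g(u)=u\int_u^1\frac{h(v)}{v^2}\,dv .$$
Then $g(0)=g(1)=0$ and $0\le g(u)\le C_hu$. On $(0,1)$ we have $g(u)-ug'(u)=h(u)$ and $dg'(u)=-dh(u)/u$. Hence $g$ is concave, and its tangent at $p\in(0,1)$ gives
$$g(u)\le h(p)+u\,g'(p)\qquad(0\le u\le1).\tag{2}$$

Condition on $(Y,\mathcal D_j)$. Fix $z\in\mathcal D_j$ and put $p=\pi_j(z)$ and $q=(1-p)/j$. By (1), the record $z$ belongs to $\mathcal D_{j-1}$ with probability $1-q$. By (P2) and the tower property,
$$\mathbb E\big[\mathbf 1\{z\in\mathcal D_{j-1}\}\,\pi_{j-1}(z)\big]=p .$$
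For $0<p<1$, inequality (2) therefore gives
$$\mathbb E\big[\mathbf 1\{z\in\mathcal D_{j-1}\}\,g(\pi_{j-1}(z))\big]\le(1-q)h(p)+p\,g'(p)=g(p)-\frac{(1-p)h(p)}{j}.$$
For $p\in\{0,1\}$, the first and last expressions are both zero. Summing over $z$ and averaging yields
$$\frac{S_j[(1-u)h(u)]}{j}\le S_j[g]-S_{j-1}[g].$$
The sum over $j$ telescopes. Finally, $S_0[g]=0$, and $S_m[g]\le C_hn$ because $\sum_z\pi_m(z)=n$. ∎

Informally, a record that survives the random removal of decoys becomes steadily more likely to be a member. Its posterior can therefore stay undecided only over a short range of $\log j$.

**Theorem 1.** *For every joint law of $(D,Y)$ and every $m$,*
$$-\,n\log2\;\le\;H_m-\sum_{j=1}^m\frac{\xi_j}{j}\;\le\;n\log\frac{e}{e-1}.\tag{3}$$
*If $v_j=S_j[u(1-u)]$ denotes the least mean squared error in estimating the membership vector, then also*
$$0\;\le\;H_m-\sum_{j=1}^m\frac{v_j}{j}\;\le\;n.\tag{4}$$

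*Proof.* We have $\min\{u,1-u\}-f(u)=(1-u)\eta(u)$, where
$$\eta(u)=\min\Big\{\frac{u}{1-u},1\Big\}+\log(1-u).$$
By Lemma 1,
$$\sum_{j\le m}\frac{\xi_j}{j}-H_m=\sum_{j\le m}\frac{S_j[(1-u)\eta(u)]}{j}.$$
The function $\eta$ starts at $0$ and has derivative $u/(1-u)^2$ on $(0,1/2)$. On $(1/2,1)$ it has derivative $-1/(1-u)$, and it crosses zero at $1-1/e$. Thus $-h_-\le\eta\le h_+$ for the nondecreasing functions
$$h_+(u)=\eta(\min\{u,1/2\}),\qquad h_-(u)=\max\{-\eta(u),0\}.$$
Their constants are
$$C_{h_+}=\int_0^{1/2}\frac{du}{1-u}=\log2,\qquad C_{h_-}=\int_{1-1/e}^1\frac{du}{u}=\log\frac e{e-1}.$$
Lemma 2 now gives (3).

For (4), write $f(u)-u(1-u)=(1-u)h(u)$ with $h(u)=-\log(1-u)-u\ge0$. Since $h'(u)=u/(1-u)$, we have $C_h=1$. ∎

Since $\xi_j\le\min\{j,\xi_m\}$ for $j\le m$, the upper bound in (3) gives the Fano-type inequality $H_m\le\xi_m\log(em/\xi_m)+0.46\,n$. The lower bound is the converse direction.

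**Example 1 (an error of order $n$ is necessary).** Partition the record space into $n$ cells of $\mu$-measure $1/n$. Let $D$ contain one independent draw from each cell, and let $Y$ be constant. Then
$$\xi_j=n\big(1-(1-1/n)^j\big),\qquad H_m=n\,\mathbb E\log\big(1+\mathrm{Bin}(m,1/n)\big).$$
As $m\to\infty$, the difference $\sum_{j\le m}\xi_j/j-H_m$ tends to $\gamma n$, where $\gamma\approx0.577$ is Euler's constant. So the constant $\log2\approx0.693$ in (3) cannot be lowered below $\gamma$.

### 3.3 The Area Law and the Converse

From here through Section 4 we work in the i.i.d. setting.

**Theorem 2 (area law).** *Put $I_\infty=\mathbb I(D;Y)$. For every learner and every $m\le\infty$,*
$$\Big|I_m-\sum_{j=1}^m\frac{a_j}{j}\Big|\le n\log\frac{2e}{e-1}<1.16\,n .$$
*For $m=\infty$, this includes the assertion that the two quantities are infinite together.*

*Proof.* For finite $m$, apply (3) to a constant observation and to $Y$, and subtract. It remains to show that $I_m\to\mathbb I(D;Y)$.

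The pool is independent of $Y$ given $D$, so
$$\mathbb I(D;Y)=I_m+\mathbb I(\mathcal D_m;Y).\tag{5}$$
Suppose first that $Y$ takes finitely many values. List $D$ in random order, followed by the decoys, to obtain an i.i.d. sequence. The $\sigma$-fields $\mathcal F_m=\sigma(\mathcal D_m,Z_{m+1},Z_{m+2},\dots)$ decrease, and their intersection is trivial by the Hewitt–Savage zero-one law. By reverse martingale convergence,
$$\Pr(Y=y\mid\mathcal D_m)=\Pr(Y=y\mid\mathcal F_m)\to\Pr(Y=y)\quad\text{almost surely.}$$
Hence $\mathbb I(\mathcal D_m;Y)\to0$.

For general $Y$, this shows that $\liminf I_m\ge\mathbb I(D;Y')$ for every finite-valued function $Y'$ of $Y$. The supremum of the right side is $\mathbb I(D;Y)$, and (5) gives the reverse inequality. ∎

**Theorem 3 (memorization implies membership inference).** *Suppose $\mu$ is supported on $e^b$ values. For every learner and every integer $m$ with $n\le m<e^b$,*
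$$a_m\;\ge\;\frac{\mathbb I(D;Y)-n\log(m/n)-4n}{b-\log m}.\tag{6}$$
*On any pool with at most $m$ decoys, some attack flags at least $a_m$ members in expectation and flags each decoy with probability at most $n/m$.*

*Proof.* Let $F_N$ be the histogram of the first $N$ terms of an i.i.d. sequence from $\mu$. The difference $\mathbb H(F_N)-\mathbb H(F_{N-1})$ is the mutual information between $F_N$ and the $N$th term. Bounding relative entropy by $\chi^2$-divergence gives
$$\mathbb H(F_N)-\mathbb H(F_{N-1})=\mathbb E\,\mathrm{KL}(F_N/N\,\|\,\mu)\le e^b/N .$$
The serial numbers carry no information, so data processing yields
$$\mathbb I(\mathcal D_j;Y)\le\mathbb I(F_{n+j};F_n)=\mathbb H(F_{n+j})-\mathbb H(F_j)\le ne^b/j .$$
Take $j=e^b$. By (5) and Theorem 2,
$$\mathbb I(D;Y)\le2.16\,n+\sum_{j\le e^b}\frac{a_j}{j}.$$
For $j\le m$ we use $a_j\le\min\{j,n\}$, so these terms contribute at most $n+n\log(m/n)$. For $j>m$ we use $a_j\le a_m$, so these terms contribute at most $a_m(b-\log m)$. This proves (6).

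For the last claim, pad the pool to $m$ decoys and run the optimal attack. Since $m\ge n$,
$$0\le a_m=\mathbb E[\text{flagged members}]-\mathbb E[\text{flagged decoys}].$$
Thus, in expectation, at least $a_m$ members and at most $n$ decoys are flagged. The $m$ decoys are exchangeable, so each is flagged with probability at most $n/m$. ∎

By Markov's inequality, the optimal attack also satisfies $p_\alpha\le(n-a_m)/\alpha$. Together with (6), this bounds from above the probability that Jha et al. bound from below.

**Example 2 (every attack curve occurs).** Let records be uniform $k$-bit strings, so that $b=k\log2$. Fix $n$ and let $k\to\infty$. Draw $T_1,\dots,T_n$ independently from a distribution on $[0,1]$ with tail $r(x)=\Pr(T_1>x)$. Release the first $\lfloor kT_i\rfloor$ bits of the $i$th record. Then $\mathbb I(D;Y)\le nb\int_0^1r$.

Let $m=\lfloor e^{xb}\rfloor$ with $0<x<1$. Flag each record that begins with a released prefix longer than $(x+\epsilon)k$. The expected number of flagged decoys is at most $ne^{-\epsilon b}$. Letting $\epsilon\to0$ shows that $\liminf a_m/n\ge r(x)$.

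These lower bounds already account for all the area that Theorem 2 allows. Since $a_m$ is nonincreasing for $m\ge n$, it follows that
$$\frac{\mathbb I(D;Y)}{nb}\to\int_0^1r,\qquad\frac{a_m}{n}\to r(x)\ \text{ at every continuity point of }r .$$

To leading order, then, monotonicity and area are the only constraints on an attack curve $r:[0,1]\to[0,1]$. In particular, take $r=1$ below $x-\epsilon$ and $r=y$ on $[x-\epsilon,1)$. After division by $n$, the two sides of (6) tend to $y$ and to $y-O(\epsilon)$. Hence (6) is asymptotically exact.

## 4 Tightness on a Fixed Pool for Trained Models

The area law leaves room for $O(1)$ nats per record to be hidden from the attacker. On the balanced pool $m=n$, that can be nearly all of $I_n$. We now show that optimization restricts this possibility.

Define the *exposure*
$$J=\mathbb E\sum_{z\in\mathcal D_n}\big(\pi_n(z)-\tfrac12\big)^2 .$$
This is the reduction in the attacker's squared error due to $Y$. Each record whose label is determined contributes $1/4$, and $2J\le a_n\le\sqrt{2nJ}$. Put
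$$K=J+\log(2n),\qquad\lambda=\log(4n/K).$$
Since $J\le n/2$, we have $1\le\lambda\le\log(6n)$.

The next two lemmas hold for every learner.

**Lemma 3.** *The increments $\tau_m=I_m-I_{m-1}$ are nonnegative and nonincreasing, and $J/(2n)\le\tau_n\le2J/n$. In particular, $I_n\ge J/2$ and $I_{3n}-I_n\le4J$.*

*Proof.* Let $p=n/(n+m)$. Let $P_m^0$ and $P_m^1$ be the laws of $(Y,\mathcal D_m,z)$ when $z$ is a uniform decoy and a uniform member, respectively. Since $I_m=\log\binom{n+m}{n}-H_m$, Lemma 1 gives
$$\tau_m=\frac1m\,\mathbb E\sum_z(1-\pi_m(z))\log\frac{1-\pi_m(z)}{1-p}=\mathrm{KL}\big(P_m^0\,\big\|\,(1-p)P_m^0+pP_m^1\big).$$
Adding a fresh decoy maps $P_m^i$ to $P_{m+1}^i$ for both $i$, which cannot increase the divergence. Decreasing $p$ cannot increase it either, because it is convex in $p$, nonnegative, and zero at $p=0$. This proves monotonicity.

For $m=n$, put $u_z=2(1-\pi_n(z))\in[0,2]$. Then $\sum_z(u_z-1)=0$, so
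$$2n\tau_n=\mathbb E\sum_z(u_z\log u_z-u_z+1).$$
Each summand lies between $(u_z-1)^2/4$ and $(u_z-1)^2$, and $\mathbb E\sum_z(u_z-1)^2=4J$. ∎

Order the $4n$ records of $\mathcal D_{3n}$ by serial number. Let $X\in\{0,1\}^{4n}$ be the indicator of $D$, and let $O=(Y,\mathcal D_{3n})$. When exposure is low, $X$ has an approximately Gaussian component that is independent of $O$.

**Lemma 4.** *On an extended probability space there is a standard Gaussian vector $G\in\mathbb R^{4n}$, independent of $O$, such that*
$$\mathbb E[X\mid O,G]=\tfrac14\mathbf 1+\frac{G}{\sqrt{32\lambda}}+R,\qquad\mathbb E|R|^2\le6K .$$

*Proof.* Let $s_i=1$ if the $i$th record lies in $\mathcal D_n$, and $s_i=-1$ otherwise. By the definition of $J$,
$$\mathbb E[X\mid O,s]=\tfrac14(\mathbf 1+s)+R_1,\qquad\mathbb E|R_1|^2=J .$$
Given $\mathcal D_{3n}$, the vector $s$ is uniform among balanced sign vectors. By the chain rule, $\mathbb I(s;Y\mid\mathcal D_{3n})=I_{3n}-I_n$. Let $\nu$ be the uniform law on $\{\pm1\}^{4n}$. Lemma 3 and the bound $\binom{4n}{2n}\ge2^{4n}/\sqrt{8n}$ give
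$$\mathbb E\,\mathrm{KL}(P_{s\mid O}\|\nu)\le4J+\tfrac12\log(8n)\le4K .$$

Put $c=1/\sqrt{2\lambda}$, and let $\psi(u)$ be $cu$ clipped to $[-1,1]$. Given everything so far, draw independent variables $U_i$ with densities $\varphi(u)(1+s_i\psi(u))$, where $\varphi$ is the standard normal density.

If $s$ had law $\nu$, then $U$ would be standard Gaussian, and the law of $s$ given $U$ would be the product measure $\nu_U$ with means $\psi(U_i)$. The chain rule for relative entropy therefore gives
$$\mathbb E\,\mathrm{KL}\big(P_{U\mid O}\,\|\,N(0,\mathrm{Id})\big)+\mathbb E\,\mathrm{KL}\big(P_{s\mid O,U}\,\|\,\nu_U\big)\le4K .$$

Relative entropy to a product measure is at least the sum of the relative entropies of the marginals. Applying Pinsker's inequality to each marginal in the second term gives
$$\mathbb E\big|\mathbb E[s\mid O,U]-\psi(U)\big|^2\le8K .$$
For the first term we use Talagrand's (1996) inequality $W_2^2(P,N(0,\mathrm{Id}))\le2\,\mathrm{KL}(P\|N(0,\mathrm{Id}))$, conditionally on $O$. It provides a vector $G$, generated from $(O,U)$ and fresh randomness, that is standard Gaussian given $O$ and satisfies $\mathbb E|U-G|^2\le8K$. Since $c^2\le1/2$,
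$$\mathbb E|\psi(U)-\psi(G)|^2\le4K .$$
The Gaussian bound $\mathbb E(|G_1|-x)_+^2\le e^{-x^2/2}$ gives
$$\mathbb E|\psi(G)-cG|^2\le4nc^2e^{-\lambda}\le K/2 .$$

Given $O$, the variables $X\to s\to U\to G$ form a Markov chain. Hence $4R$ is the conditional expectation, given $(O,G)$, of
$$4R_1+\big(\mathbb E[s\mid O,U]-\psi(U)\big)+\big(\psi(U)-\psi(G)\big)+\big(\psi(G)-cG\big).$$
Its $L^2$ norm is at most $(4+\sqrt8+2+\sqrt{1/2})\sqrt K<4\sqrt{6K}$. ∎

Now consider a training objective
$$L_D(w)=\sum_{z\in D}\ell(w,z)+\rho(w),$$
with an arbitrary model class and an arbitrary regularizer $\rho\ge0$.

**Theorem 4 (risk minimizers).** *Let $\ell$ take values in $[0,1]$. Let $W$ be the trained model, with optimization error $\Delta=\mathbb E[L_D(W)-\inf_wL_D(w)]<\infty$.*

*(a) Suppose $Y$ determines the function $\ell(W,\cdot)$. For $0<\sigma\le1$, let $Y_\sigma$ consist of the losses of $W$ on $\mathcal D_n$, each perturbed by independent $N(0,\sigma^2)$ noise. Then*
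$$\mathbb I(D;Y_\sigma\mid\mathcal D_n)\le400\,K\lambda\Big(\lambda+\log\frac1\sigma\Big)+\frac{12\sqrt\lambda\,\Delta}{\sigma}.\tag{7}$$

*(b) Suppose $Y=W$ is an exact minimizer, ties are broken by a fixed order on models, and all losses are multiples of $1/Q$ for an integer $Q\ge1$. Then*
$$\frac J2\;\le\;\mathbb I(D;W\mid\mathcal D_n)\;\le\;805\,K\lambda\,(\lambda+\log Q).$$

*Proof.* (a) Let $V\in[0,1]^{4n}$ be the loss vector of $W$ on $\mathcal D_{3n}$. It is a function of $O$. Take $G$ from Lemma 4, and for $t>0$ put
$$T=\sqrt t\,V-G,\qquad M(t)=\mathbb E\big|V-\mathbb E[V\mid\mathcal D_{3n},T]\big|^2 .$$
Using fresh randomness, draw a competing model $W'$ from the conditional law of $W$ given $(\mathcal D_{3n},T)$. Let $V'$ be its loss vector.

Given $(\mathcal D_{3n},T)$, the vectors $V$ and $V'$ are independent and identically distributed. Therefore $\mathbb E(V-V')=0$ and $\mathbb E\langle T,V-V'\rangle=0$, and
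$$\mathbb E|V-V'|^2=2M(t),\qquad\mathbb E\langle G,V-V'\rangle=\sqrt t\;\mathbb E\langle V,V-V'\rangle=\sqrt t\,M(t).$$
Also $\mathbb E\rho(W')=\mathbb E\rho(W)$, which is finite because $\Delta$ is. Finally, $V'$ is independent of $X$ given $(O,G)$.

Put $\beta=\sqrt{t/(32\lambda)}$. Lemma 4 and the Cauchy–Schwarz inequality give
$$\Delta\ge\mathbb E[L_D(W)-L_D(W')]=\mathbb E\langle X,V-V'\rangle\ge\beta M(t)-\sqrt{12KM(t)} .$$
Since $\sqrt{12KM}\le\beta M/2+6K/\beta$, we obtain
$$M(t)\le\frac{384\,K\lambda}{t}+12\Delta\sqrt{\frac\lambda t}.\tag{8}$$

The vector $G$ is independent of $(V,\mathcal D_{3n})$. The I-MMSE formula of Guo, Shamai and Verdú (2005) therefore states that
$$\mathbb I(V;V+\sigma G\mid\mathcal D_{3n})=\frac12\int_0^{1/\sigma^2}M(t)\,dt .\tag{9}$$
Use $M(t)\le n$ for $t\le e^{-\lambda}$, and (8) for larger $t$. Then (9) is at most
$$\frac K8+192\,K\lambda\Big(\lambda+2\log\frac1\sigma\Big)+\frac{12\sqrt\lambda\,\Delta}{\sigma},$$
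which is at most the right side of (7).

Let $G'$ be fresh standard Gaussian noise. The last $2n$ decoys are independent of $(D,\mathcal D_n,Y_\sigma)$, so
$$\mathbb I(D;Y_\sigma\mid\mathcal D_n)\le\mathbb I(D,\mathcal D_n;V+\sigma G'\mid\mathcal D_{3n})\le\mathbb I(V;V+\sigma G'\mid\mathcal D_{3n}).$$
The last quantity equals (9), which proves (a).

(b) The lower bound is in Lemma 3. For the upper bound, fix $\mathcal D_{3n}$ and suppose that two training sets produce models $w,w'$ with the same loss vector. Optimality of both forces $\rho(w)=\rho(w')$. Each model is then a minimizer for both training sets, so the tie-breaking rule gives $w=w'$. Thus $V$ determines $W$ given the pool, and
$$I_n\le I_{3n}=\mathbb H(V\mid\mathcal D_{3n})\le\mathbb I(V;V+\sigma G\mid\mathcal D_{3n})+\mathbb H(V\mid V+\sigma G).$$

Put $\epsilon=e^{-\lambda}$ and $\sigma=\epsilon/Q$. Round each coordinate of $Q(V+\sigma G)$ to the nearest integer. It differs from $QV_i$ by an integer $N_i$ with $|N_i|\le4\epsilon^2G_i^2$. Comparing the law of $N_i$ with the law proportional to $e^{-\lambda|k|}$ on $\mathbb Z$ gives
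$$\mathbb H(N_i)\le\frac{2\epsilon}{1-\epsilon}+4\lambda\epsilon^2\le5\epsilon .$$
Hence $\mathbb H(V\mid V+\sigma G)\le20n\epsilon=5K$. Add the bound on (9) with $\Delta=0$. ∎

Gradient methods usually reach approximate stationary points rather than global minima. Lemma 4 applies to these as well.

**Theorem 5 (stationary points).** *Let $Y\in\mathbb R^d$ be the released weights, and let $\ell$ and $\rho$ be differentiable in $w$. Put $\varepsilon^2=\mathbb E|\nabla L_D(Y)|^2$. For $\theta>0$, let $r$ be the expected number of singular values at least $\theta$ of the matrix with columns $\nabla\ell(Y,z)$, $z\in\mathcal D_n$. Then*
$$r\le64\lambda\,\big(6K+\varepsilon^2/\theta^2\big).$$

*Proof.* Assume $\varepsilon<\infty$. Let $\Gamma$ be the gradient matrix on $\mathcal D_{3n}$, and let $\Pi$ project onto its right singular vectors with singular values at least $\theta$. Adding columns does not decrease singular values, so $r'=\mathbb E\operatorname{tr}\Pi\ge r$.

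The truncated pseudoinverse $B$ of $\Gamma$ satisfies $B\Gamma=\Pi$ and $\|B\|\le1/\theta$. Hence
$$\Pi X=B\nabla L_D(Y)-B\nabla\rho(Y).$$
Both $\Pi$ and $B\nabla\rho(Y)$ are functions of $O$, and $G$ is independent of $O$. So $\mathbb E\langle\Pi G,X\rangle\le\sqrt{r'}\,\varepsilon/\theta$. By Lemma 4, the same expectation is at least $r'/\sqrt{32\lambda}-\sqrt{6Kr'}$. Rearranging proves the claim. ∎

Suppose, for instance, that $Y$ is obtained by adding $N(0,\sigma^2)$ noise to each coordinate of weights $W$ with $\mathbb E|W|^2\le d$. Then $\mathbb I(D;Y)\le\frac d2\log(1+\sigma^{-2})$. If $r\ge d/2$ and $\varepsilon^2/\theta^2\le d/(256\lambda)$, Lemma 3 and Theorem 5 give
$$J/2\le\mathbb I(D;Y)\le768\,K\lambda\log(1+\sigma^{-2}).$$

**Example 3 (precision cannot be ignored).** Let $n$ be large and even, and let records be uniform $n$-bit fractions in $[0,1)$. Release their mean $W$. It is the unique minimizer of squared loss over multiples of $1/(n2^n)$ in $[0,1]$, so Theorem 4(b) applies with $Q=(n2^n)^2$.

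The sums over two distinct $n$-subsets of a pool agree modulo $1$ with probability $2^{-n}$. Entropy is at least collision entropy, so
$$I_{n/2}\ge-\log\Big(2^{-n}+\tbinom{3n/2}{n}^{-1}\Big)\ge(n-1)\log2 .$$
Also $I_n\le\mathbb H(W)\le\log(n2^n)$. Lemma 3 then gives
$$J\le4(I_n-I_{n/2})\le4\log(2n).$$

Thus $I_n$ is linear in $n$, while the best attack on the balanced pool has accuracy $1/2+o(1)$. In particular, $\log Q$ in Theorem 4(b) cannot be replaced by any smaller power of $\log Q$.

## 5 Related Work

### Membership Inference Attacks

Farokhi and Kaafar (2020), Jha et al. (2020), and Guo, Sablayrolles and Sanjabi (2023) use information measures to bound attack success from above. The distance-based Fano inequality also appears in Duchi and Wainwright (2013).

Lower bounds on attack success have come from generalization gaps (Yeom et al. 2018) and from fingerprinting arguments for particular problems (Dwork et al. 2015; Attias et al. 2024; Voitovych et al. 2025). Those attacks are explicit and do not need a pool. Ours need a pool, but apply to every data distribution. Stationarity conditions were used for reconstruction by Kasiviswanathan, Rudelson and Smith (2013).

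### Generalization and Memorization

The quantity $I_n$ is an unpaired version of the conditional mutual information of Steinke and Zakynthinou (2020). Haghifam et al. (2020) showed that a version with growing supersamples converges to the mutual information for finite output spaces. The limit step of Theorem 2 is the analogue for pools.

Lower bounds on memorization are due to Brown et al. (2021), Feldman, Kornowski and Lyu (2025), and Feldman, Lyu and Talwar (2026), among others. We know of no earlier general conversion of such bounds into attacks that use no membership labels.

### Area Theorems and Estimation

Lemma 1 is a one-sided erasure version of the area theorem from coding theory (Ashikhmin, Kramer and ten Brink 2004). It is close to the dark-current formula for Poisson channels (Guo, Shamai and Verdú 2008). The additional step here is Lemma 2, which passes from a logarithmic score to actual errors with leading constant one.

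For general planted subgraphs, Mossel et al. (2023) proved a one-sided I-MMSE relation, and Lee et al. (2025) noted that no full relation was known. The comparison with a posterior sample in Theorem 4 is related to recent information-theoretic lower bounds for suprema of random processes (Liu 2025; Zadik 2026; Liu and Zadik 2026). Example 3 uses the hashing property of subset sums (Impagliazzo and Naor 1996).

## 6 Broader Applicability of the Bounds

**Necessary memorization.** Brown et al. (2021) give prediction tasks with $\Theta(d)$-bit records on which every near-optimal learner stores $\Omega(nd)$ bits about its sample, conditionally on the data distribution. The order of the sample accounts for at most $\log n!$ nats of this. The bound (6) is affine in the information, so it can be averaged over data distributions. When $d/\log n$ is large, every such learner therefore admits a pool attack with true positive rate $\Omega(1)$ and false positive rate $e^{-\Omega(d)}$. This supplies, in the pool model, the conversion sought by Choi et al. (2023).

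**Finite populations.** The proof of Theorem 1 uses only (P1) and (P2). Both hold when decoys are drawn uniformly without replacement from the non-members of a finite population. In particular, (4) is a two-sided integrated I-MMSE relation for any planted subgraph observed together with $m$ random extra edges.

**Incomplete pools.** If the pool contains only a uniformly random subset $D'\subset D$ of fixed size, Theorems 1–3 apply with $D'$ in place of $D$. This substitution is necessary. Let records be uniform in a field of size $q\ge n$, and release $k$ linear combinations of them with Vandermonde coefficients. Then $\mathbb I(D;Y)\ge k\log q-\log n!$, yet $Y$ is independent of any $n-k$ of the records.

## 7 Conclusions and Future Work

For every learner, mutual information is the area under the optimal attack curve, up to a constant per record. It determines that area while leaving the shape of the curve free. For risk minimizers of bounded precision, the information on a balanced pool also determines the exposure on that pool, up to logarithmic terms.

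Our attackers are computationally unbounded, and it remains open which learners admit an efficient version of Theorem 3. We also have not determined the optimal constants in (3), or whether the outer factor $\lambda$ in Theorem 4 can be removed.

## Ethical and Broader Impact

These results establish the existence of attacks and do not provide a practical attack tool. They indicate that an audit should report its pool size, since a model can appear safe at one size and be exposed at another. They also show that a model that memorizes heavily cannot have information-theoretic membership privacy against someone who holds a superset of its training data.
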